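# Decision Lists and 2-Monotonic Functions Beyond Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiter, Ibaraki and Makino proved that the 2-monotonic read-once functions, and likewise the threshold read-once functions, are exactly the 1-decision lists. We determine how many occurrences per variable can be allowed before the connection with decision lists of bounded width is lost. Every 2-monotonic read-twice function is a 5-decision list, whereas read-thrice threshold functions may need width $n^{\Omega(1)}$. We also improve their results on partially defined Boolean functions. All 1-decision list extensions can be enumerated with linear delay, which answers one of their questions. For 2-decision lists, uniqueness of the extension is decidable in polynomial time, and all extensions can be enumerated in incremental polynomial time.

**Keywords**: Decision lists, 2-monotonic functions, read-twice formulas, extension problem, linear delay enumeration

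## 1 Introduction

A decision list, in the sense of Rivest [13], evaluates a Boolean function by testing a sequence of terms and returning the value attached to the first one that is true. Its width is the largest number of literals in a term. Lists of constant width are learnable in polynomial time, which makes it useful to know what other classes of functions they contain.

For width one, this is well understood. The central part of the characterization theorem of Eiter, Ibaraki and Makino [4, Theorems 3.1 and 3.7] states that

$$\mathcal C_{1\text{-}DL}=\mathcal C_{TH}\cap\mathcal C_{R\text{-}1}=\mathcal C_{2M}\cap\mathcal C_{R\text{-}1},\tag{1.1}$$

where the classes are those of 1-decision lists, threshold functions, read-once functions and 2-monotonic functions. The threshold case also appears, in other terminology, in the work of Sasao and Kinoshita [14] (see [7]). Lozin et al. [10] later showed that Chow functions can take the place of threshold functions, and found the minimal forbidden subfunctions. Anthony [1] gives a recent account.

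All these characterizations concern formulas in which no variable is repeated. A counting argument in [4, Section 3.2] shows that $k$-decision lists need not be read-$k$ for $k>1$, so (1.1) has no literal generalization. That argument concerns the easy inclusion in (1.1). It leaves open whether the hard inclusion survives, that is, whether 2-monotonic read-$k$ functions have bounded width. We know of no earlier answer for any $k>1$, and we give one for every $k$:

- Every 2-monotonic read-twice function is a 5-decision list. The formula may have any depth and may contain negations.
- With three occurrences per variable, the width is unbounded, even for threshold functions.

We then turn to the extensions of a partially defined Boolean function $(T,F)$ on $n$ variables. In [4], all its 1-decision list extensions are enumerated with delay $O(n^6(|T|^3+|F|^3))$, and a variant with $n^5$ in place of $n^6$ is reported. An algebraic method for a closely related task appears in [6]. The authors of [4] ask whether linear delay is possible, and whether efficient enumeration extends to larger width. We obtain the following:

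- All 1-decision list extensions can be enumerated with delay $O(n(|T|+|F|+1))$.
- All 2-decision list extensions can be enumerated in incremental polynomial time. In particular, teaching sequences for this class are recognizable in polynomial time.

Section 2 fixes notation. Section 3 treats read-twice and read-thrice functions, Section 4 treats extension problems, and Section 5 lists what remains open.

## 2 Preliminaries

We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors whose length fits the context, $e_i$ for a unit vector, and $\oplus$ for componentwise addition modulo 2. The *median* of three vectors is their componentwise majority.

A *term* is a possibly empty conjunction of literals on distinct variables. We identify it with the set of vectors satisfying it. A *$k$-decision list* is a sequence of *items* $(t,b)$, where $t$ is a term with at most $k$ literals and $b\in\{0,1\}$, and whose last term is empty. On input $v$, the first item with $v\in t$ *fires* and outputs $b$. The class of functions so represented is $\mathcal C_{k\text{-}DL}$.

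A *formula* is a binary tree with gates $\wedge,\vee$ and with literals or constants at the leaves. It is *read-$k$* if each variable occurs at most $k$ times, and $\mathcal C_{R\text{-}k}$ is the corresponding class of functions. It is *positive* if all leaves are unnegated variables. Two leaves *meet* at their lowest common ancestor.

A function is *threshold* (class $\mathcal C_{TH}$) if its true vectors are defined by one linear inequality. It is *2-monotonic* (class $\mathcal C_{2M}$) if, for every assignment $A$ to at most two variables, the subfunctions given by $A$ and by the opposite assignment $\overline A$ are comparable. It is *regular* if its value never decreases when a 0 is changed to a 1, or when a 1 is exchanged with a 0 to its left. We use the following standard facts [12]:

- $\mathcal C_{TH}\subseteq\mathcal C_{2M}$.
- A function is 2-monotonic if and only if permuting and negating variables can make it regular.
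- Regularity is preserved by fixing variables and by passing to the dual $\overline f(\overline x)$.

A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$. Vectors in $T\cup F$ are *labelled*, and we put $m=|T|+|F|$. An *extension* is a function that is 1 on $T$ and 0 on $F$. A pdBf with exactly one extension in a class is a *teaching sequence* for that class.

An enumeration algorithm must output one representation of each extension, without repeating a function. Its *delay* bounds the time before the first output, between outputs, and after the last output. It runs in *incremental polynomial time* if the delay is polynomial in the input size and the number of outputs so far.

## 3 Decision Lists for 2-Monotonic Functions

### 3.1 Main result of this section

**Theorem 3.1** *For $k=1,2$,*

$$\mathcal C_{TH}\cap\mathcal C_{R\text{-}k}\ \subseteq\ \mathcal C_{2M}\cap\mathcal C_{R\text{-}k}\ \subseteq\ \mathcal C_{(4k-3)\text{-}DL}.$$

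*For $k\ge3$, neither intersection is contained in $\mathcal C_{d\text{-}DL}$ for any constant $d$.*

**Proof.** Combine Theorem 3.7 and Corollary 3.10 below. □

The case $k=1$ is the hard inclusion of (1.1). For $k=2$, we study the prefixes of an input that leave the function value undecided. We show that those of a given length fall into two classes, and that the median of three prefixes from one class is again undecided.

**Positive formulas.** We first dispose of negations.

**Lemma 3.2** *For $k\le2$, every nonconstant regular function in $\mathcal C_{R\text{-}k}$ has a positive read-$k$ formula.*

**Proof.** If a variable occurs only negated, the function is both nondecreasing and nonincreasing in it. Its occurrences can then be replaced by a constant.

Suppose that $x$ and $\overline x$ each occur once. Write the formula as $\varphi(a,b)$, where $a$ and $b$ stand for these two leaves. Monotonicity gives $\varphi(0,1)\le\varphi(1,0)$.

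If the leaves meet at an $\vee$-gate, fixing the other variables turns $\varphi$ into a constant, $a$, $b$, or $a\vee b$. Hence $\varphi(1,1)=\varphi(1,0)\vee\varphi(0,1)=\varphi(1,0)$, and $\overline x$ can be replaced by 1. If they meet at an $\wedge$-gate, then similarly $\varphi(0,0)=\varphi(0,1)$, and $\overline x$ can be replaced by 0. After treating all variables, eliminate the constants. □

**Live prefixes.** Let $f$ be a nonconstant regular function with a positive read-twice formula $\varphi$. The set of *live* prefixes of length $j$ is

$$L_j=\{p\in\{0,1\}^j\mid f(p,\mathbf 0)=0,\ f(p,\mathbf 1)=1\}.$$

The empty prefix is live, and $L_n=\emptyset$.

A *1-tree* of $\varphi$ is obtained by starting at the root and keeping both children of each $\wedge$-gate reached and one child of each $\vee$-gate reached. A *0-tree* is defined dually. The formula has value $b$ exactly when all leaves of some $b$-tree have value $b$.

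Two leaves of a 1-tree meet at an $\wedge$-gate, and two leaves of a 0-tree meet at an $\vee$-gate. A 1-tree and a 0-tree always share a path from the root to a leaf. This last fact is the basis of the Karchmer–Wigderson game [8].

**Lemma 3.3** *For each $p\in L_j$ there are a 1-tree $M_p$ and a 0-tree $N_p$ such that*

(i) *they share an occurrence $\lambda(p)$ of $x_{j+1}$;*

(ii) *for $i\le j$, the variable $x_i$ occurs in $M_p$ if and only if $p_i=1$, and in $N_p$ if and only if $p_i=0$.*

**Proof.** Let $t\ge1$ be least with $f(p,1^t,\mathbf 0)=1$, and put $s=(1^{t-1},\mathbf 0)\in\{0,1\}^{n-j-1}$. Then $f(p,1,s)=1$, and regularity gives $f(p,0,s)=0$. Choose $M_p$ with all leaves true at $(p,1,s)$, and $N_p$ with all leaves false at $(p,0,s)$. Their common leaf must be an occurrence of $x_{j+1}$.

The two "only if" statements are clear. If $p_i=1$ and $x_i$ does not occur in $M_p$, then $f(p-e_i,1,s)=1$, which by regularity contradicts $f(p,0,s)=0$. If $p_i=0$ and $x_i$ does not occur in $N_p$, then $f(p+e_i,0,s)=0$, which likewise contradicts $f(p,1,s)=1$. □

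Fix such trees for every $p$. The value of $\lambda(p)$ partitions $L_j$ into at most two *classes*.

Suppose that $x_i$, $i\le j$, *varies* on a class $Y$, meaning that it takes both values there, and let $\lambda$ be the leaf of $Y$. By Lemma 3.3, one occurrence of $x_i$ meets $\lambda$ at an $\wedge$-gate, and another meets it at an $\vee$-gate. We call these its *$\wedge$-occurrence* and *$\vee$-occurrence* for $Y$. There is no third occurrence, so we have:

> $(*)$ For $p\in Y$, the tree $M_p$ contains the $\wedge$-occurrence exactly when $p_i=1$, and never contains the $\vee$-occurrence. The tree $N_p$ contains the $\vee$-occurrence exactly when $p_i=0$, and never contains the $\wedge$-occurrence.

**Closure properties.** Given three 1-trees, call a node *odd* if it lies in one or three of them. The root is odd. So are both children of an odd $\wedge$-gate, and exactly one child of an odd $\vee$-gate. Thus the nodes reached from the root through odd nodes form a 1-tree, which we call the *odd tree*. The same construction applies to 0-trees.

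**Lemma 3.4** *If $p,q,r$ lie in one class of $L_j$, then $p\oplus q\oplus r\in L_j$.*

**Proof.** Put $u=p\oplus q\oplus r$, and suppose that $x_i$, $i\le j$, occurs in the odd tree of $M_p,M_q,M_r$. If $x_i$ is constant on the class, this constant is 1. Otherwise, by $(*)$, an odd number of $p_i,q_i,r_i$ are 1. In both cases $u_i=1$. All leaves of the odd tree are therefore true at $(u,\mathbf 1)$, so $f(u,\mathbf 1)=1$. Dually, the odd tree of $N_p,N_q,N_r$ gives $f(u,\mathbf 0)=0$. □

**Lemma 3.5** *No $L_j$ contains a two-dimensional subcube.*

**Proof.** Suppose otherwise. By fixing the other $j-2$ variables of the prefix, we may assume $L_2=\{0,1\}^2$. Let $t\ge2$ be largest with $L_t=\{0,1\}^t$. Every nonconstant $p\in\{0,1\}^{t+1}$ is live, because

$$f(p,\mathbf 0)\le f(1^t,\mathbf 0)=0\quad\text{and}\quad f(p,\mathbf 1)\ge f(0^t,\mathbf 1)=1.$$

Hence $b^{t+1}$ is not live for some $b\in\{0,1\}$. Fix the first $t-2$ variables to $b$. For the resulting function, $L_3$ contains the six nonconstant vectors but not $bbb$.

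Suppose $|L_3|=7$. The triples in $L_3$ with sum $bbb$ modulo 2 are the lines of a Fano plane. Every 2-colouring of this plane has a monochromatic line, contrary to Lemma 3.4. Therefore

$$L_3=\{0,1\}^3\setminus\{000,111\}.\tag{3.1}$$

For each $i\le3$ and $c\in\{0,1\}$, the three live vectors with $p_i=c$ have sum $ccc$, so they do not lie in one class. Consequently there are two classes, and each of $x_1,x_2,x_3$ varies on both.

Let $\lambda_1,\lambda_2$ be the two occurrences of $x_4$. They meet at a gate $G$, with $\lambda_1$ and $\lambda_2$ in the subtrees of its children $G_1$ and $G_2$, respectively. Passing to the dual preserves (3.1), so we may assume that $G$ is an $\vee$-gate.

A leaf outside the subtree of $G$ meets $\lambda_1$ and $\lambda_2$ at the same gate. A leaf under $G_1$ meets $\lambda_2$ at the $\vee$-gate $G$, and symmetrically for $G_2$. Each of $x_1,x_2,x_3$ is therefore of one of two kinds:

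- *outer*: its $\wedge$-occurrences for the two classes coincide and lie outside the subtree of $G$;
- *inner*: its two occurrences are the $\wedge$-occurrences for the two classes, lying under $G_1$ and $G_2$, respectively.

Case 1: All three variables are inner. Evaluate $\varphi$ at $(111,\mathbf 0)$. On the path from $\lambda_1$ up to $G_1$, the other child of each $\vee$-gate contains none of $x_1,x_2,x_3$, so it is false. Since $\lambda_1$ is false, $G_1$ is false. The same holds for $G_2$, and all leaves outside $G$ are false as well. Hence $f(111,\mathbf 0)=0$ and $111$ is live, contradicting (3.1).

Case 2: Some $x_a$ is outer. Every $M_p$ contains $G$. By Lemma 3.3 and $(*)$, the part of $M_{e_a}$ under $G$ contains none of $x_1,x_2,x_3$.

The odd tree of $M_{110},M_{101},M_{011}$ also contains $G$. Any occurrence of $x_1,x_2,x_3$ outside $G$ in one of these three trees is the $\wedge$-occurrence of an outer variable. It lies in exactly two of the trees, so it is absent from the odd tree.

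Replace the part of the odd tree under $G$ by that of $M_{e_a}$. The result is a 1-tree containing none of $x_1,x_2,x_3$. Hence $f(000,\mathbf 1)=1$ and $000$ is live, again contradicting (3.1). □

**Lemma 3.6** *If $p,q,r$ lie in one class of $L_j$, then their median $\mu$ lies in $L_j$.*

**Proof.** By duality, it suffices to prove $f(\mu,\mathbf 1)=1$. Suppose not, and evaluate $\varphi$ at $(\mu,\mathbf 1)$. Choose a lowest false node $G$ that lies in at least two of $M_p,M_q,M_r$. Such a node exists because the root is false.

By Lemma 3.3 and $(*)$, a leaf lying in at least two of the trees is true, so $G$ is a gate. It is not an $\wedge$-gate, since a false child would lie in the same trees. Thus $G$ is an $\vee$-gate with two false children, each lying in at most one tree. It follows that $G$ lies in exactly two trees, and each child in exactly one.

The subtree of each child contains a false leaf of the one tree passing through that child. Let these leaves be occurrences of $x_a$ and $x_b$. Then $a,b\le j$ and $\mu_a=\mu_b=0$, so both variables vary on the class. By $(*)$, the two leaves are their $\wedge$-occurrences. Hence $a\ne b$, and $u=p\oplus q\oplus r$ has $u_a=u_b=1$.

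The odd tree does not contain $G$, so it contains neither $x_a$ nor $x_b$. As its leaves are true at $(u,\mathbf 1)$, we obtain $f(u-e_a-e_b,\mathbf 1)=1$. Lemma 3.4 gives $f(u,\mathbf 0)=0$. All four vectors between $u-e_a-e_b$ and $u$ are therefore live, contradicting Lemma 3.5. □

**Construction of the list.** The last step adapts the interpolation argument for majority operations of Baker and Pixley [2].

**Theorem 3.7** $\mathcal C_{2M}\cap\mathcal C_{R\text{-}2}\subseteq\mathcal C_{5\text{-}DL}$ *and* $\mathcal C_{2M}\cap\mathcal C_{R\text{-}1}\subseteq\mathcal C_{1\text{-}DL}$.

**Proof.** Permuting and negating variables preserves all classes involved. We may therefore assume that $f$ is regular and nonconstant, with a positive formula. For $1\le j\le n$, let

$$D_j=(L_{j-1}\times\{0,1\})\setminus L_j.$$

If $p\in D_j$, then $f$ equals $p_j$ on all inputs with prefix $p$. Indeed, if $p_j=1$, then $f(p,\mathbf 1)=1$, and as $p$ is not live, also $f(p,\mathbf 0)=1$. The case $p_j=0$ is dual.

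For $p\in D_j$, choose a minimal set $I\subseteq\{1,\dots,j\}$ such that no member of $L_j$ agrees with $p$ on $I$. For each $i\in I$, some $q^i\in L_j$ agrees with $p$ on $I\setminus\{i\}$. If $|I|\ge5$, three of the $q^i$ lie in one class. Their median agrees with $p$ on $I$ and is live by Lemma 3.6, which is impossible. Hence $|I|\le4$.

Let $t_p$ be the term expressing agreement with $p$ on $I\cup\{j\}$. Stage $j$ of the list consists of the items $(t_p,p_j)$ for $p\in D_j$. Arrange the stages in increasing order, and add an arbitrary default.

Consider an input $v$ whose shortest non-live prefix has length $j$. It satisfies no term of an earlier stage, since its shorter prefixes are live. It satisfies some term of stage $j$, and every such term has output $v_j=f(v)$. So the list represents $f$.

If the formula is read-once, each $L_j$ has at most one class, and no variable can vary on it. Thus $|L_j|\le1$. All inputs reaching stage $j$ then have the same first $j-1$ bits, and $t_p$ can be replaced by its literal on $x_j$. □

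The theorem also covers the class considered in [10]. A *Chow function* is a function determined by the number and the sum of its true vectors. Every such function is 2-monotonic. Otherwise there would be true vectors $(A,u),(\overline A,v)$ and false vectors $(\overline A,u),(A,v)$, and exchanging their values would preserve both parameters.

A $k$-decision list is a nested difference of $k$-CNFs [4, Theorem 3.14]. It is also the sign of a polynomial of degree at most $k$, obtained by giving the $i$-th term weight $\pm2^{-i}$. Together with [13], this yields the following.

**Corollary 3.8** *Every read-twice function that is 2-monotonic, in particular every read-twice Chow function, is a nested difference of 5-CNFs and the sign of a polynomial of degree at most 5. These functions are PAC learnable in polynomial time, using 5-decision lists as hypotheses.* □

### 3.2 Limits of generalization

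With three occurrences, two can be spent on making the function regular, while the third simulates an arbitrary formula. Giving each occurrence of a variable its own copy is a familiar device from [9]. The issue here is to keep the copies equal without losing regularity or linear separability.

**Theorem 3.9** *Let $g(z_1,\dots,z_r)$ have a formula with $s$ leaves. There is a regular read-thrice function $f$ on at most $s+3r$ variables from which $g$ is obtained by substituting literals for variables. If $g$ is threshold, so is $f$.*

**Proof.** Let $k_i$ be the larger of 2 and the number of occurrences of $z_i$. Introduce blocks of variables $h_i,y_{i1},\dots,y_{ik_i}$, in this order, for $i=1,\dots,r$. Obtain $\varphi_{r+1}$ from the given formula by replacing the $a$-th occurrence of $z_i$ by $y_{ia}$, keeping its sign. Define

$$\varphi_i=h_i(y_{i1}\vee\dots\vee y_{ik_i})\ \vee\ (h_i\vee y_{i1}\cdots y_{ik_i})\,\varphi_{i+1},$$

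and let $f$ be the function of $\varphi_1$. This formula is read-thrice, and the substitution $h_i=\overline z_i$, $y_{ia}=z_i$ gives $g$.

Put $d_i=k_ih_i+\sum_a y_{ia}-k_i$. Then $\varphi_i$ equals 1 if $d_i>0$, equals 0 if $d_i<0$, and equals $\varphi_{i+1}$ if $d_i=0$. Moreover, $d_i=0$ exactly when the block is $(1,\mathbf 0)$ or $(0,\mathbf 1)$. Thus $f$ is decided by the sign of the first nonzero entry of $d=(d_1,\dots,d_r)$, and equals $g(y_{11},\dots,y_{r1})$ if there is none.

Changing a 0 to a 1, or exchanging a 1 with a 0 to its left, strictly increases $d$ in the lexicographic order, with one exception. The exception is an exchange between two $y$-variables of the same block, in which case $d$ is unchanged and nonzero. In neither situation does $f$ decrease, so $f$ is regular.

Finally, let $g$ be given by $\sum_i w_iz_i\ge w_0$. The $d_i$ are bounded integers, so for large $K$ the function $f$ is given by

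$$\sum_i K^{r+1-i}d_i+\sum_i w_iy_{i1}\ge w_0.\qquad\square$$

**Corollary 3.10** *There are read-thrice threshold functions on $n$ variables whose decision lists require width $\Omega(n^{1/5.3})$. There are read-thrice 2-monotonic functions whose sign-representing polynomials require degree $\Omega(\sqrt n)$.*

**Proof.** Substituting literals increases neither width nor degree. Majority on $r=2c+1$ variables has formulas of size $O(r^{5.3})$ [16]. It requires width at least $c+1$, because the first term of a list must force the function value. Parity on $r$ variables has formulas of size $O(r^2)$ and requires degree $r$ [11]. Apply Theorem 3.9 to these two functions. □

## 4 Extension Problems

### 4.1 Generating all extensions with linear delay

**Theorem 4.1** *The extensions of a pdBf in $\mathcal C_{1\text{-}DL}$ can be enumerated with delay $O(n(m+1))$ and polynomial space.*

The existence of an extension can be tested within this time [4, Theorem 5.2], so we assume that one exists. We first describe exactly which partial representations can be completed. We then arrange the extensions in a tree.

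**Reduced chains.** Subcubes are nonempty, and a *facet* of a subcube is a subcube of it whose dimension is smaller by one. For $S\ne\emptyset$, let $H(S)$ be the smallest subcube containing $S$, and put $H(\emptyset)=\emptyset$.

A *chain* is a sequence of subcubes $C_1\supsetneq\dots\supsetneq C_d$ with $d\ge0$. Put $C_0=\{0,1\}^n$ and $C_i=\emptyset$ for $i>d$. The chain represents the function with value $i\bmod2$ on $C_i\setminus C_{i+1}$. It is *reduced* if $d\le1$ or $C_d$ is not a facet of $C_{d-1}$. This restates the canonical form of [4] in terms of nested differences [5].

**Lemma 4.2** *Reduced chains correspond bijectively to the functions in $\mathcal C_{1\text{-}DL}$.*

**Proof.** A chain gives a list as follows. For $i=1,\dots,d$, and for each coordinate fixed in $C_i$ but free in $C_{i-1}$, take the literal violating it, with output $(i-1)\bmod2$. The default is $d\bmod2$.

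Conversely, a 1-decision list can be assumed to repeat no variable, and grouping consecutive items with equal outputs gives a chain. While the chain is not reduced, replace its last two members by the subcube $C_{d-1}\setminus C_d$. This preserves the function.

For uniqueness, we show that in a reduced chain, $C_i$ is the hull of the vectors in $C_{i-1}$ with value $i\bmod2$. These vectors lie in $C_i$ and include $C_i\setminus C_{i+1}$. The latter set has hull $C_i$ unless $C_{i+1}$ is a facet of $C_i$. In that case $i+2\le d$, and $C_{i+2}\setminus C_{i+3}$ supplies a vector of the required value inside that facet. □

We store a chain as its list, in $O(n)$ space.

**Options.** Let $P_i=T$ for odd $i$ and $P_i=F$ for even $i$, and put $S_i=P_i\cap C_{i-1}$. A chain represents an extension exactly when $S_i\subseteq C_i$ for $1\le i\le d+1$.

Suppose that $C_1,\dots,C_{i-1}$ have been chosen. The empty set is an *option* at position $i$ if $S_i=\emptyset$ and the chain chosen so far is reduced. A subcube $C$ with $S_i\subseteq C\subseteq C_{i-1}$ is an *option* if

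(a) for $i\ge2$, it is neither $C_{i-1}$ nor a facet of $C_{i-1}$ with $\dim C\le1$; and

(b) $P_{i+1}\cap C$ is empty or is a proper subset of a facet of $C$.

**Lemma 4.3** *The reduced chains of extensions are exactly those obtained by choosing options until $\emptyset$ is chosen. Every position reached in this way has an option. If $S_i\ne\emptyset$, then $H(S_i)$ is an option.*

**Proof.** Choosing options clearly gives a reduced chain of an extension. Conversely, consider such a chain. If $C_i$, $i\ge2$, is a facet of $C_{i-1}$, then $i<d$. The last step of the chain lowers the dimension by at least two, so $\dim C_i\ge2$. This proves (a).

The set $P_{i+1}\cap C_i$ lies in $C_{i+1}$, so it is empty or contained in a facet of $C_i$. If it were the whole facet, it would equal $C_{i+1}$. The function would then be constant on $C_{i+1}$, so $d=i+1$ and the chain would not be reduced. This proves (b).

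Now suppose that position $i$ has been reached and $S_i\ne\emptyset$. Let $C=H(S_i)$. For $i\ge2$, condition (b) at the previous position makes $S_i$ a proper subset of a facet of $C_{i-1}$. This gives (a), since a cube of dimension at most one is not the hull of a proper subset.

The set $X=P_{i+1}\cap C$ cannot have hull $C$. Otherwise, in any 1-decision list, the first item whose term meets $C$ would fire on both a true and a false example. Nor is $X$ a facet of $C$, because $S_i$ meets every facet. Hence (b) holds.

Finally, suppose that $S_i=\emptyset$ and that $\emptyset$ is not an option. Then $i\ge3$ and $C_{i-1}$ is a facet of $C_{i-2}$. It has dimension at least two by (a), and it is not contained in $P_{i-1}$ by (b) at position $i-2$. So it contains an unlabelled vector $u$, and $\{u\}$ is an option. □

We divide the nonempty options at a position into *families*, each with a least member, its *seed*. If $S_i\ne\emptyset$, there is one family, with seed $H(S_i)$.

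If $S_i=\emptyset$, every nonempty option contains an unlabelled vector by (b). We group the options by their lexicographically first unlabelled vector $u$, and the seed is $\{u\}$. In this case, either every unlabelled vector of $C_{i-1}$ gives a seed, or (a) excludes all nonempty options.

**Lemma 4.4** *If $C\subsetneq D$ belong to one family, then the family contains a subcube $C'$ with $C\subset C'\subseteq D$ and $\dim C'=\dim C+1$.*

**Proof.** Every subcube between $C$ and $D$ satisfies (a), and, when $S_i=\emptyset$, has the same first unlabelled vector. So only (b) needs attention. We may assume that $\dim D\ge\dim C+2$ and that $X=P_{i+1}\cap D$ is nonempty. Let $E$ be a facet of $D$ containing $X$.

- If $C\cap E=\emptyset$, enlarge $C$ within $D\setminus E$. Then $X\cap C'=\emptyset$.
- If $C\subseteq E$, free the coordinate that defines $E$. Then $X\cap C'=X\cap C$ is a proper subset of the facet $C$ of $C'$.
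- Otherwise $E\cap C$ is a facet of $C$, and by (b) it is not contained in $X$. For any enlargement $C'$ within $D$, the set $X\cap C'$ is a proper subset of the facet $E\cap C'$. □

**The enumeration tree.** Lemma 4.4 says that each family is strongly accessible, so we can use the partition scheme of Boley et al. [3].

A node is a pair $(C,B)$, where $B$ is a set of coordinates that must remain fixed. The root is the seed with $B=\emptyset$. Let $a_1<\dots<a_r$ be the fixed coordinates of $C$ outside $B$ whose freeing gives a member of the family. The $t$-th child frees $a_t$ and adds $a_1,\dots,a_{t-1}$ to $B$.

By Lemma 4.4, every member $D\supsetneq C$ that keeps $B$ fixed frees some $a_t$. The least such $t$ identifies the unique child below which $D$ can appear. By induction on dimension, the tree contains each member exactly once.

Join the trees at one position into a single *option tree*. Its root is $\emptyset$ if that is an option, and otherwise the first seed. All remaining seeds become additional children of the root. By Lemma 4.3, any sequence of options can be *completed* by choosing roots from then on.

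We now define a tree $\mathcal T$ on all extensions. Its root chooses the root option at every position. To obtain the parent of another extension, replace its last non-root option by that option's parent, discard the later options, and complete.

Thus, let $i$ be the last non-root position of a node, with $i=1$ for the root of $\mathcal T$. Its children arise by replacing the option at some position $h\ge i$ by one of that option's children, and completing. The depth of $\mathcal T$ is $O(n^2)$.

**Proof of Theorem 4.1.** Traverse $\mathcal T$ depth first. Following Uno [15], output nodes of even depth on entry and nodes of odd depth on exit. Only a constant number of edges is traversed between outputs. It remains to implement each move in time $O(n(m+1))$. We radix sort the labelled vectors once, at the start.

*Completing a sequence.* For each label, maintain the number of labelled vectors in the current cube, and for each coordinate the number of these having a 1 there. A hull can then be read off in time $O(n)$. Fixing a coordinate requires a scan costing $O(m)$, and deleting a vector costs $O(n)$.

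Whenever $C_h=H(S_h)\ne\emptyset$, the next option excludes a vector of $S_h$. A completion therefore has at most $m$ such positions, followed by at most a singleton and $\emptyset$. The first or next unlabelled vector in a cube is found by scanning the cube along with the sorted sample. All this takes time $O(n(m+1))$. Seeds are generated one at a time in this way.

*Finding the other children.* There are $O(m+1)$ positions $h\ge i$. The same counters give the hulls and sizes of all the sets $S_{h+1}$. There are at most $n$ pairs $(h,a)$ such that coordinate $a$ is fixed in $C_h$ and free in $C_{h-1}$.

For such a pair, let $C_h^a$ be $C_h$ with coordinate $a$ flipped, and let $X_a$ be the set of labelled vectors in $C_h^a$. Then $X_a\subseteq P_{h+1}$. These sets are pairwise disjoint, and all of them can be formed, in sorted order, in time $O(n(m+1))$.

We must test whether $C'=C_h\cup C_h^a$ lies in the family of $C_h$. Condition (a) is a comparison of dimensions. If $X_a=\emptyset$, condition (b) holds automatically. Otherwise, it says that $S_{h+1}\cup X_a$ has hull different from $C'$ and has fewer than $|C_h|$ elements. This is checked in time $O(n|X_a|)$.

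If $S_h=\emptyset$ and the seed is $\{u\}$, we must also check that all vectors of $C_h^a$ preceding $u$ lie in $X_a$. For $X_a\ne\emptyset$, a scan does this in time $O(n|X_a|)$. For $X_a=\emptyset$, the condition says that $u_a=0$ and that $a$ precedes every free coordinate of $C_h$ at which $u$ is 1. That test takes constant time after $O(n)$ preparation for the position.

The total is $O(n(m+1))$. Only the current path of $\mathcal T$ is stored, so the space is polynomial. □

**Example 4.1** Take $T=\{001,010\}$ and $F=\{000\}$, as in the appendix of [4], and write `*` for a free coordinate. The options at position 1 are `0**` and `***`. The reduced chains obtained are

`(0**, 000)`, `(***, 000)`, `(***, *00)`, `(***, **0, 010)`, `(***, *0*, 001)`.

They represent the five extensions found there. □

### 4.2 Extensions in the class of 2-decision lists

Rivest's algorithm [13] finds an extension in $\mathcal C_{2\text{-}DL}$, or reports that none exists, in polynomial time. Call a vector *open* if two such extensions differ on it. A given vector can be tested for openness by trying both labels. The difficulty is to find an open vector among $2^n$ candidates, and medians again provide the means.

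Put $Q_0=T\cup F$, and let $Q_{c+1}$ consist of the medians of all triples from $Q_c$, with repetitions allowed. Then $Q_c\subseteq Q_{c+1}$ and $|Q_2|\le m^9$.

**Lemma 4.5** *If an open vector exists, then some open vector lies in $Q_2$ or has at most two ones.*

**Proof.** A *partial list* is a sequence of items of width at most two that correctly classifies every labelled vector on which it fires. Appending the list of any extension to it gives an extension. Its *region* $R$ is the set of vectors on which no item fires. This set is defined by a 2-CNF, so it is closed under medians.

Call $R$ *witnessed* if every term with at most two literals that meets $R$ also meets $R\cap Q_0$. For a witnessed region, we claim:

$$\text{every term with at most }2+c\text{ literals that meets }R\text{ also meets }R\cap Q_c.\tag{4.1}$$

This follows by induction on $c$. Delete, one at a time, three different literals of the term, and take the median of vectors found for the three shorter terms.

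Case 1: Some partial list has a region $R$ that is not witnessed. Choose a shortest such list, and a term $s$ with at most two literals that meets $R$ but not $R\cap Q_0$. Both $(s,0)$ and $(s,1)$ can be appended, so every vector of $R\cap s$ is open. If the list is empty, $s$ contains a vector with at most two ones, and we are done.

Otherwise $R=R'\setminus t$, where $t$ is the last term of the list and $R'$ is witnessed. Choose $v\in R\cap s$ and a literal $\ell$ of $t$ that is false at $v$. The term $s\wedge\overline\ell$ has at most three literals and meets $R'$. By (4.1), it contains a vector of $R'\cap Q_1$. That vector lies in $R\cap s$, so it is open.

Case 2: The regions of all partial lists are witnessed. Let $v$ be open. Take two lists representing extensions, in which items $(t_0,0)$ and $(t_1,1)$, respectively, fire on $v$. Concatenate the parts of the two lists that precede these items. The result is a partial list whose region $R$ contains $v$.

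The two extensions differ throughout $R\cap t_0\cap t_1$. Since $t_0\wedge t_1$ has at most four literals, this set meets $Q_2$ by (4.1). □

**Theorem 4.6** *Whether a pdBf has a unique extension in $\mathcal C_{2\text{-}DL}$ is decidable in polynomial time. All its extensions in this class can be enumerated in incremental polynomial time.*

**Proof.** For the first statement, check that an extension exists, and test the polynomially many candidates of Lemma 4.5.

For the second, maintain a collection of pdBfs whose sets of extensions are disjoint and together contain all extensions not yet output. Each pdBf carries its only extension $g$ that has already been output. Start by outputting one extension of the input, if one exists.

Take a pdBf from the collection. If it has no open vector, discard it. Otherwise, split it in two according to the label of an open vector $v$. The part with label $g(v)$ keeps $g$. For the other part, compute and output an extension, which is necessarily new.

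When $t$ extensions have been output, there have been $t-1$ splits and at most $t$ discards. Every pdBf involved has at most $m+t$ labelled vectors. The time until the next output or termination is thus polynomial in $n$, $m$ and $t$. □

## 5 Conclusion

The 2-monotonic read-$k$ functions, and likewise the threshold read-$k$ functions, have decision lists of bounded width exactly when $k\le2$. On the computational side, 1-decision list extensions can be enumerated with linear delay, and the recognition of teaching sequences remains polynomial at width two.

Some questions are left open. We have not shown that the constant 5 is optimal. The read-twice function $x_1x_2\vee(x_1\vee x_2)x_3$ needs width 2, so the best constant lies between 2 and 5. We also do not know whether every 2-monotonic read-twice function is threshold; Corollary 3.10 rules this out for read-thrice functions. Finally, Theorem 4.6 does not give polynomial delay, and its proof does not extend to width three, where regions need not be closed under medians.
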